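# A Universal Dirty Statistical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A dirty statistical model writes its parameter as a sum of structured components, and leaves the choice of structures to the statistician. We show that this choice can be made once, for all matrix and tensor parameters whose indices come in no known order. We give an explicit hybrid regularizer and compare it with every polynomial-size regularizer built from sparsity, group and singular-value norms, with any dictionaries and any latent variables. Under Gaussian design, at fixed accuracy and noise level, it needs at most polylogarithmically more samples than the best of them. This holds for each parameter separately, even when the competitor is designed with knowledge of that parameter up to relabeling. Convergence rates transfer as well, up to $n^{-1/2}$ without noise and for all rates slower than $n^{-1/4}$ with noise. For square matrices the model has five components: a constant, sparse row effects, sparse column effects, sparse entries and a low-rank part. None of them is redundant. The results use no incoherence condition and no computational conjecture.

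## 1 Introduction

High-dimensional estimation relies on structure in the parameter. Sparsity, group sparsity and low rank each have a matching convex penalty, and the resulting estimators share a common theory [18]. When no single structure fits, a sum of several may. Examples are sparse plus low-rank matrices [1, 4, 5], sparse plus block-sparse matrices [10], and sums of tensors that have low rank in different modes [26]. Yang and Ravikumar [30] proposed a framework for such *dirty* models, with arbitrarily many structures and an arbitrary loss. Their regularizer is an infimal convolution of clean norms. Further guarantees for many components, under incoherence conditions, appear in [7, 16].

All of these results take the list of structures as given. But the list can always be extended, by a new dictionary, a new family of groups, or the nuclear norm of a new linear lifting [22]. Less is known about what such additions can gain. Oymak et al. [19], Mu et al. [17] and Kliesch et al. [11] bound the gain from taking sums or maxima of *given* norms, in terms of the best of those norms. Traonmilin et al. [27] study optimal regularizers for a given model. For sparse and low-rank pairs they optimize two weights, and leave more general norms open. Some restriction on the regularizer is needed, since intractable atomic norms can be far better than the usual ones [23].

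This raises the question we study: is there a finite list of structures beyond which nothing is gained? We show that there is, provided the regularizer is chosen without knowing the order of the indices. We construct a single dirty model, and show that its norm determines the best sample size achievable for each parameter within a large class of regularizers. The class contains every hybrid of the sparse, group and nuclear norms used in [30]. The conclusion resembles results on extended formulations, where one canonical relaxation is as strong as all others of comparable size [12, 13]. Those results concern worst-case approximation of constraint satisfaction problems, and we do not use them.

Section 2 defines the model and its competitors, and Section 3 gives the main theorems. Sections 4–6 draw consequences for linear, tensor and matrix regression. Proofs are in the appendices.

## 2 Problem Setup

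Parameters are arrays in $\mathbb R^{p_1\times\cdots\times p_k}$, with all $p_j\ge2$ and $N=\prod_jp_j$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. Throughout, $W$ is a standard Gaussian array. Constants $C,c>0$ depend only on $k$ unless indicated.

**Observations.** Fix any *template* $\theta$ with $\|\theta\|=1$. Let $\pi=(\pi_1,\dots,\pi_k)$ be independent uniform permutations. The true parameter is $\theta^*=\pi\theta$, where
$$(\pi\theta)_{i_1,\dots,i_k}=\theta_{\pi_1(i_1),\dots,\pi_k(i_k)}.$$
For a regularizer that is invariant under relabeling, $\pi$ plays no role.

The design $X\in\mathbb R^{n\times N}$ has independent standard Gaussian rows $X_i$. The responses are $y_i=f(\langle X_i,\theta^*\rangle,\xi_i)$ with i.i.d. $\xi_i$, where $\pi$, $X$ and $\xi$ are independent. We assume that the responses are scaled so that $\mathbb E[y_iX_i\mid\pi]=\theta^*$. Put $w=y-X\theta^*$ and $\sigma=(\mathbb Ew_i^4)^{1/4}<\infty$. This covers linear, logistic, Poisson and one-bit regression.

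**The competing regularizers.** Consider tuples $A=(A_1,\dots,A_J)$ of matrices $A_j\in\mathbb R^{m_j\times m_j'}$. Let $\Phi$ be any norm on such tuples that depends only on the singular values of each block. Let $\mathcal V$ be any linear space of pairs $(u,A)$. We call
$$\mathcal R(u)=\inf\{\Phi(A):(u,A)\in\mathcal V\}\tag{1}$$
a *lifted regularizer of size* $m=\sum_j(m_j+m_j')$, provided $\mathcal R(u)>0$ for $u\ne0$. The value $+\infty$ is allowed. We write $\mathcal R^*$ for its dual, with unit ball
$$K=\{Z:\langle Z,u\rangle\le\mathcal R(u)\text{ for all }u\}.$$

**I.** *Sparse structures.* With $1\times1$ blocks, $\Phi$ can be any norm that depends only on absolute values. This includes $\ell_1$, $\ell_1/\ell_a$, sorted $\ell_1$, and overlapping or latent group norms, even with exponentially many groups. The space $\mathcal V$ supplies any dictionary, in analysis or synthesis form.

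**II.** *Low-rank structures.* Larger blocks give nuclear, Schatten and Ky Fan norms of arbitrary linear liftings.

**III.** *Combinations.* Weighted infimal convolutions, sums and maxima of lifted regularizers are lifted, and their sizes add.

**The universal model.** A *role map* $\tau$ gives each of the $k$ modes one of four roles: row $\mathsf r$, column $\mathsf c$, diagonal $\mathsf d$, or sum $\mathsf s$. For a mode of length $p$, set
$$b_i^{\mathsf r}=e_i,\qquad b_i^{\mathsf c}=e_i^\top,\qquad b_i^{\mathsf d}=e_ie_i^\top,\qquad b_i^{\mathsf s}=p^{-1/2}.$$
For an array $H=(H_i)$ of scalars or matrices, define the flattening
$$H^\tau=\sum_i b^{\tau_1}_{i_1}\otimes\cdots\otimes b^{\tau_k}_{i_k}\otimes H_i.$$
Let $p_{\mathsf r}$ and $p_{\mathsf c}$ be the products of the lengths of the row modes and of the column modes. Put $\omega_\tau=\max(p_{\mathsf r},p_{\mathsf c})^{1/2}$.

For a scalar array $u$, the matrix $u^\tau$ is block diagonal up to reordering, with blocks of size $p_{\mathsf r}\times p_{\mathsf c}$. Its nuclear norm favors a few active slices, each of low rank. Our hybrid regularizer is
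$$\mathcal R_\star(u)=\inf\Big\{\sum_\tau\omega_\tau\|(u_\tau)^\tau\|_*:\ \sum_\tau u_\tau=u,\ \ u_\tau\text{ constant along the sum modes of }\tau\Big\}.\tag{2}$$
It is a lifted regularizer of size $O(N)$ and is invariant under relabeling. Since $\langle Z,u_\tau\rangle=\langle Z^\tau,(u_\tau)^\tau\rangle$, its dual norm is
$$\Lambda(Z)=\max_\tau\ \|Z^\tau\|_{\rm op}/\omega_\tau.$$
Each block of $W^\tau$ is a standard Gaussian matrix, with expected norm at most $2\omega_\tau$. There are at most $4^kN$ blocks in all. Gaussian concentration gives the second of the bounds
$$\Lambda(Z)\le\|Z\|,\qquad \mathbb E\Lambda(W)\le C\sqrt{\log N}.\tag{3}$$
The *universal estimator* is any solution of the polynomial-size convex program
$$\widehat\theta_\star\in\arg\min_u\ \tfrac1n\|y-Xu\|^2+\lambda\mathcal R_\star(u).\tag{4}$$

## 3 Sample Size Bounds for $M$-estimators

For $0<\varepsilon\le1/2$, define the *effective dimension* $d_\varepsilon(\theta)$ by
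$$\sqrt{d_\varepsilon(\theta)}=\min_{\|M-\theta\|\le\varepsilon}\mathcal R_\star(M)=\max_{\Lambda(Z)\le1}\big\{\langle Z,\theta\rangle-\varepsilon\|Z\|\big\}.\tag{5}$$
The two expressions agree by the minimax theorem. We compare (4) with estimates $\widehat\theta$ that satisfy three conditions.

**(C1)** $\mathcal R$ is a lifted regularizer of size $m$. It may depend on $\theta$ in any way, but not on $\pi$ or on the data.

**(C2)** $\mathcal R(\widehat\theta)$ is finite, and $\widehat\theta$ minimizes $\mathcal R$ on $\{u:Xu=X\widehat\theta\}$.

**(C3)** The fitted values satisfy $\|X\widehat\theta\|\le B\sqrt n$, where $B\ge1$.

Condition (C2) holds for every minimizer of $\mathcal L(Xu;y)+\lambda\mathcal R(u)$. The loss $\mathcal L$ is arbitrary, and $\lambda>0$ may be chosen from the data or by an oracle. For the squared loss, comparison with $u=0$ gives $\|X\widehat\theta\|\le2\|y\|$. Then (C3) holds with probability $0.99$ for $B=C(1+\sigma)$.

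**Theorem 1.** *Let $\theta$ be any template and let $0<\varepsilon\le1/2$.*

*(a) Assume (C1). Suppose that, with probability at least $1/2$, some $\widehat\theta$ satisfies (C2), (C3) and $\|\widehat\theta-\theta^*\|\le\varepsilon$. Then*
$$n\ \ge\ \frac{c\,d_\varepsilon(\theta)}{B^2\log^{2k+1}(mN)}.$$

*(b) Take $\lambda=C_1(\sigma+\varepsilon)\sqrt{\log N/n}$ for a suitable constant $C_1$, and suppose that*
$$n\ \ge\ C\,\frac{(\sigma+\varepsilon)^2}{\varepsilon^4}\,d_\varepsilon(\theta)\log N.$$
*Then, for every $\pi$, we have $\|\widehat\theta_\star-\theta^*\|\le C\varepsilon$ with probability at least $0.99$.*

**Corollary 1.** *If any estimator as in Theorem 1(a) reaches error $\varepsilon$ from $n$ samples, then the universal estimator reaches error $C\varepsilon$ from*
$$CB^2(\sigma+\varepsilon)^2\varepsilon^{-4}\,n\log^{2k+2}(mN)$$
*samples.*

**Remarks: (R1)** Both bounds concern one arbitrary template. At fixed $\varepsilon$, $\sigma$ and $B$, saving a factor $N^a$ in sample size requires a regularizer of size $\exp(N^{\Omega(a)})$.

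**(R2)** Part (a) is the main contribution. Part (b) is a standard slow-rate argument, with nonlinear responses handled as in [21]. It estimates the sum of the components and does not separate them, which is why it needs no structural incoherence.

**(R3)** Some dependence on $\varepsilon$ in Corollary 1 is unavoidable (Proposition 2), although we do not claim that its exponent is optimal. Theorem 3 removes this loss for a range of convergence rates.

Part (a) follows from a comparison between regularizers that involves no design and no loss.

**Theorem 2.** *Let $\mathcal R$ be a lifted regularizer of size $m$, and let $\rho^2=\mathbb E\,{\rm dist}^2(W,K)$. Fix $Z$ with $\Lambda(Z)\le1$, and $0<\delta\le1/2$. With probability at least $1-\delta$ over $\pi$,*
$$\langle\pi Z,u\rangle\le L\big(\mathcal R(u)+\rho\|u\|\big)\quad\text{for all }u,\qquad L=C\log^{k+1/2}(mN/\delta).$$

Thus a penalty strong enough to suppress Gaussian noise also suppresses every relabeled array with small $\Lambda$. The tuning rule of [30] requires the penalty to dominate the noise in this sense.

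**Corollary 2.** *Let $\mathcal R$ be a lifted regularizer of size $m$ that is invariant under relabeling, with $\mathbb P(\mathcal R^*(W)>1)\le N^{-3}$. Then $\mathcal R_\star\le C\log^{k+1/2}(mN)\,\mathcal R$ everywhere.*

By Gaussian concentration, $C\sqrt{\log N}\,\mathcal R_\star$ satisfies these hypotheses. So up to logarithms, it is the smallest regularizer of polynomial size that does.

## 4 Convergence Rates for Linear Regression

We now suppose that a competitor has a rate of convergence, and show that the universal estimator inherits it. We consider two settings.

**(D1)** $y=X\theta^*$, and $\widehat\theta_n$ minimizes $\mathcal R$ subject to $Xu=y$, with finite value. Here $0<\alpha\le1/2$ and $n_0\ge1$.

**(D2)** $y=X\theta^*+w$, with independent noise $w\sim N(0,\nu^2I)$ and $\nu\ge1$. The estimate $\widehat\theta_n$ minimizes $\frac1n\|y-Xu\|^2+\lambda_n\mathcal R(u)$, where $\lambda_n=8\gamma\nu/\sqrt n$ and $\gamma>0$ satisfies $\mathbb P(\mathcal R^*(W)>\gamma)\le N^{-3}$. Here $0<\alpha<1/4$ and $n_0\ge\nu^2$.

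The penalty in (D2) is the usual high-probability form of the rule $\lambda\ge2\mathcal R^*(\nabla\mathcal L(\theta^*))$.

**Theorem 3.** *Assume (C1) and either (D1) or (D2). Suppose that*
$$\mathbb E\|\widehat\theta_n-\theta^*\|^2\le(n_0/n)^{2\alpha}\quad\text{for all }n\ge1.$$
*Then for every $n$ there is a deterministic $\lambda\in(0,\infty]$ such that, for every $\pi$, with probability at least $0.99$,*
$$\|\widehat\theta_\star-\theta^*\|\le C_\alpha\left(\frac{n_0\log^{2k+6}(mN)}{n}\right)^{\alpha}.$$

The exponent $\alpha$ is preserved exactly, and the complexity $n_0$ up to logarithms. We make no claim that faster rates transfer.

## 5 Structures for Tensor Regression

From now on all modes have length $p$. Call a role map *balanced* if it has equally many row and column modes. Call two role maps *equivalent* if they are equal or differ by exchanging $\mathsf r$ and $\mathsf c$.

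**Proposition 1.** *(a) The norm $\mathcal R_\star$ is unchanged if (2) keeps only one balanced role map from each equivalence class. The number of these classes is*
$$\tfrac12\Big[\tbinom{2k}{k}+2^k\Big]=2,\ 5,\ 14,\ 43,\dots\qquad(k=1,2,3,4,\dots).$$

*(b) For each balanced class there is a template whose effective dimension $d_{1/2}$ grows by a factor of at least $cp/\log^2p$ when that class is removed from (2).*

The effective dimension is often easy to compute. Taking $Z=\theta/\Lambda(\theta)$ and $M=\theta$ in (5) gives
$$\tfrac14\Lambda(\theta)^{-2}\le d_{1/2}(\theta)\le\mathcal R_\star(\theta)^2.\tag{6}$$
For example, let $\theta=x^{\otimes k}$, where $x$ has $s$ nonzero entries $\pm s^{-1/2}$ that sum to zero. Flattenings with a sum mode vanish. Any other flattening with $j$ diagonal modes has operator norm $s^{-j/2}$ and nuclear norm $s^{j/2}$. Hence
$$d_{1/2}(\theta)\asymp\min_{0\le j\le k}s^jp^{\lceil(k-j)/2\rceil}.$$

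**Remark.** For $k=3$ and $s=p$ this equals $p^2$. Sum-of-squares relaxations operate at the smaller scale $p^{3/2}$ for rank-one tensors of order three [9]. General semidefinite constraints lie outside (1), and our theorems do not cover them.

## 6 Structures for Matrix Regression

For $p\times p$ matrices, Proposition 1 reduces (2) to
$$\mathcal R_\star(\Theta)=\inf\Big\{p|\mu|+\sqrt p\,\|a\|_1+\sqrt p\,\|b\|_1+\|S\|_1+\sqrt p\,\|\Gamma\|_*\Big\},$$
where the infimum is over decompositions $\Theta=\mu\mathbf 1\mathbf 1^\top+a\mathbf 1^\top+\mathbf 1b^\top+S+\Gamma$. The universal model is therefore the low-rank plus sparse model, with main effects added. The bounds (6) give the following.

**Corollary 3.** *Let $\|\Theta\|=1$, with all row and column sums zero. Suppose that $\Theta$ has $s$ nonzero entries, each at most $\kappa/\sqrt s$ in magnitude, and has rank $r$ with $\|\Theta\|_{\rm op}\le\kappa/\sqrt r$. Then*
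$$\frac{\min(s,rp)}{4\kappa^2}\le d_{1/2}(\Theta)\le\min(s,rp).$$

Whatever further pattern such a matrix has, no lifted regularizer of polynomial size can use it to save more than logarithmic factors when $\kappa$ is bounded.

The effective dimension can far exceed a parameter count. The Walsh–Hadamard matrix $H$ is the sum of a matrix of rank $O(p^{1-c})$ and a matrix with $O(p^{2-c})$ nonzero entries [2]. Let $Z$ be $H$ with its first row and column set to zero. Then $\Lambda(Z)\le1$, and (5) gives $d_{1/2}(H/p)\ge p^2/64$ for $p\ge4$. So an exactly low-rank plus sparse matrix can require nearly $p^2$ samples from every competitor of polynomial size.

Finally, no universal method can match its competitors at $\varepsilon=0$.

**Proposition 2.** *There is a ball of $p\times p$ matrices, of dimension $(p-1)^2$, with two properties.*

*(a) For each $\Theta$ in the ball, some lifted regularizer of size $2p^4$ recovers $\pi\Theta$ exactly from $2p-1$ noiseless samples, with probability at least $0.99$.*

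*(b) Any estimator that does not depend on $\Theta$ and uses fewer than $(p-1)^2$ samples recovers $\pi\Theta$ with probability zero, for almost every $\Theta$ in the ball.*

## Appendix A: Matrix Sums over Relabeled Arrays

For an array $H=(H_i)$ of $a\times b$ matrices, write $H(z)=\sum_iz_iH_i$ and
$$v(H)=\max\Big\{\Big\|\sum_iH_iH_i^\top\Big\|_{\rm op},\ \Big\|\sum_iH_i^\top H_i\Big\|_{\rm op}\Big\}^{1/2}.$$
If the $H_i$ are vectors, then $v(H)^2=\sum_i\|H_i\|^2$.

**Lemma 1.** *For any array $Z$ and $0<\delta\le1/2$, with probability at least $1-\delta$,*
$$\|H(\pi Z)\|_{\rm op}\le C\log^k\!\big((a+b)N/\delta\big)\,\Lambda(Z)\,v(H).$$

The proof applies a matrix inequality one mode at a time, a method due to [8] and developed in [3]. The inequality is [15, Corollary 10.3]. It concerns symmetric $q\times q$ matrices $(S_{ih})_{i,h\le p}$ that sum to zero and have operator norms at most $r$. For a uniform permutation $\phi$, it states that
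$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iS_{i\phi(i)}\Big)\ge t\Big)\le q\exp\Big(\frac{-t^2}{12s^2+4\sqrt2\,rt}\Big),\qquad s^2=\frac1p\Big\|\sum_{i,h}S_{ih}^2\Big\|_{\rm op}.$$

*Proof.* Let $M_{ih}$ be rectangular matrices whose two dimensions add up to $q$, with average $\bar M$. Apply the cited inequality to the symmetric dilations of $M_{ih}-\bar M$. Centering decreases the sums of squares and at most doubles the largest norm. So for $\ell\ge1$, with probability at least $1-qe^{-\ell}$, the norm of $\sum_iM_{i\phi(i)}$ is at most $C\ell$ times the largest of
$$\Big\|\frac1p\sum_{i,h} M_{ih}\Big\|_{\rm op},\quad\Big\|\frac1p\sum_{i,h} M_{ih}^\top M_{ih}\Big\|_{\rm op}^{1/2},\quad\Big\|\frac1p\sum_{i,h} M_{ih}M_{ih}^\top\Big\|_{\rm op}^{1/2},\quad\max_{i,h}\|M_{ih}\|_{\rm op}.$$
These four terms correspond to the roles $\mathsf s,\mathsf r,\mathsf c,\mathsf d$. With $\beta_{\mathsf r}=\beta_{\mathsf c}=p^{-1/2}$ and $\beta_{\mathsf d}=\beta_{\mathsf s}=1$, the bound reads
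$$\Big\|\sum_iM_{i\phi(i)}\Big\|_{\rm op}\le C\ell\max_x\beta_x\Big\|\sum_{i,h}b_h^x\otimes b_i^x\otimes M_{ih}\Big\|_{\rm op}.\tag{7}$$

For a partial role map $\tau=(\tau_1,\dots,\tau_j)$, define
$$T_\tau=\sum_i\sum_{h_1,\dots,h_j}Z_{h_1,\dots,h_j,\pi_{j+1}(i_{j+1}),\dots,\pi_k(i_k)}\Big(\bigotimes_{l\le j}b^{\tau_l}_{h_l}\otimes b^{\tau_l}_{i_l}\Big)\otimes H_i.$$
Then $T_\emptyset=H(\pi Z)$. For $j=k$, the matrix $T_\tau$ equals $Z^\tau\otimes H^\tau$ up to reordering rows and columns. For $j<k$, condition on $\pi_{j+2},\dots,\pi_k$ and apply (7) to $\pi_{j+1}$. This gives
$$\|T_\tau\|_{\rm op}\le C\ell\max_x\beta_x\|T_{(\tau,x)}\|_{\rm op}.$$
There are at most $4^k$ applications, each with $q\le(a+b)N^2$. Take $\ell=\log(4^k(a+b)N^2/\delta)$. With probability at least $1-\delta$,
$$\|H(\pi Z)\|_{\rm op}\le(C\ell)^k\max_\tau\frac{\|Z^\tau\|_{\rm op}\|H^\tau\|_{\rm op}}{\sqrt{p_{\mathsf r}p_{\mathsf c}}}.\tag{8}$$

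It remains to bound $\|H^\tau\|_{\rm op}$. Each diagonal block of $H^\tau$ is a $p_{\mathsf r}\times p_{\mathsf c}$ array of matrices $G=|I|^{-1/2}\sum_{i\in I}H_i$, where the index sets $I$ are disjoint. By Cauchy–Schwarz, $GG^\top\preceq\sum_{i\in I}H_iH_i^\top$, and likewise for $G^\top G$. So each of the $p_{\mathsf r}$ rows and each of the $p_{\mathsf c}$ columns of this array has operator norm at most $v(H)$. Therefore
$$\|H^\tau\|_{\rm op}\le\min(p_{\mathsf r},p_{\mathsf c})^{1/2}\,v(H).$$
Substituting this into (8) leaves the factor $\|Z^\tau\|_{\rm op}/\omega_\tau\le\Lambda(Z)$. ∎

## Appendix B: Proof of Theorem 2

A certificate that the noise lies near $K$ may depend on the noise in a complicated way. We replace it by its linear part, and evaluate that linear map at $\pi Z$. For a square-integrable function $G(W)$, define
$$\widetilde G(z)=\mathbb E[\langle W,z\rangle G(W)]=\sum_iz_i\,\mathbb E[W_iG(W)].$$
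This is the Gaussian projection from the theory of $K$-convexity [20].

**Lemma 2.** *Let $G(W)$ take values in $\mathbb R^{a\times b}$, with $a+b\le m$ and $\|G(W)\|_{\rm op}\le1$. Let $\Lambda(Z)\le1$, and let $\|\cdot\|_\diamond$ be the operator or the nuclear norm. With probability at least $1-\delta$,*
$$\|\widetilde G(\pi Z)\|_\diamond\le C\log^{k+1/2}(mN/\delta)\,\big(\mathbb E\|G\|_\diamond+1/m\big).$$

*Proof.* Put $H_i=\mathbb E[W_iG]$ and $\ell=\log(mN/\delta)$. We use the truncation behind the level-one inequality [24]. Let $Y\ge0$ be a 1-Lipschitz function of $W$ with $\mathbb EY\le\sqrt{2\log m}$, and let $0\le V\le m$ be a random variable. For $t=C\sqrt{\log m}$, Gaussian concentration gives
$$\mathbb E[YV]\le t\,\mathbb EV+m\,\mathbb E(Y-t)_+\le C\sqrt\ell\,(\mathbb EV+1/m).\tag{9}$$

*Operator norm.* Let $x$ be a unit vector, and let the vectors $q_i$ satisfy $\sum_i\|q_i\|^2\le1$. Then
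$$\sum_i\langle q_i,H_ix\rangle\le\mathbb E\Big[\Big\|\sum_iW_iq_i\Big\|\,\|G\|_{\rm op}\Big].$$
Apply (9), take the supremum over $(q_i)$ and $x$, and repeat for $G^\top$. This gives $v(H)\le C\sqrt\ell(\mathbb E\|G\|_{\rm op}+1/m)$. Lemma 1 completes this case.

*Nuclear norm.* Let $Q=(Q_i)$ satisfy $v(Q)\le1$. Then $\|Q(W)\|_{\rm op}$ is 1-Lipschitz, and its mean is at most $\sqrt{2\log m}$ by [28, Theorem 4.1.1]. By (9),
$$\sum_i\langle H_i,Q_i\rangle=\mathbb E\langle G,Q(W)\rangle\le\eta:=C\sqrt\ell\,(\mathbb E\|G\|_*+1/m).$$
The norm $v(Q)$ is the larger of the operator norms of the horizontal and vertical concatenations of the $Q_i$. Its dual is therefore the infimal convolution of the two corresponding nuclear norms, as in [14]. So $H=H'+H''$ with
$${\rm tr}\Big[\Big(\sum_iH_i'H_i'^\top\Big)^{1/2}\Big]+{\rm tr}\Big[\Big(\sum_iH_i''^\top H_i''\Big)^{1/2}\Big]\le\eta.$$
Let $S=(\sum_iH_i'H_i'^\top)^{1/2}$ and $P_i=S^{-1/2}H_i'$, using the pseudoinverse. Then $H_i'=S^{1/2}P_i$ and $\sum_i\|P_i\|^2={\rm tr}\,S$. Lemma 1, applied to the $P_i$ regarded as vectors, gives
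$$\|H'(\pi Z)\|_*\le\sqrt{{\rm tr}\,S}\ \|P(\pi Z)\|\le C\ell^k\,{\rm tr}\,S$$
with probability at least $1-\delta/2$. The same argument applies to the transposes of the $H_i''$. Adding the two bounds gives $C\ell^k\eta$. ∎

**Proof of Theorem 2.**

*Step 1: certificates.* Define the linear space
$$\mathcal U=\{(z,F):\langle z,u\rangle=\langle F,A\rangle\text{ for all }(u,A)\in\mathcal V\}.$$
If $(z,F)\in\mathcal U$, then $\langle z,u\rangle\le\Phi^*(F)\mathcal R(u)$ whenever $\mathcal R(u)$ is finite. Conversely, let $z\in K$. The functional $(u,A)\mapsto\langle z,u\rangle$ on $\mathcal V$ is dominated by $\Phi(A)$. By Hahn–Banach, there is $F$ with $(z,F)\in\mathcal U$ and $\Phi^*(F)\le1$.

The dual norm $\Phi^*$ also depends only on the singular values of each block. Write $\|\cdot\|_{(t)}$ for the sum of the $t$ largest singular values. Then
$$\|F_j\|_{(t)}\le\|D_j\|_{(t)}\ \text{ for all }j,t\quad\Longrightarrow\quad\Phi^*(F)\le\Phi^*(D).\tag{10}$$
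Indeed, weak majorization places each $F_j$ in the convex hull of the matrices $UD_jV$ with $U,V$ orthogonal.

Rescale the blocks, adjusting $\mathcal V$ to keep $\mathcal R$ fixed, so that a unit rank-one matrix in any single block has $\Phi^*$-norm one. By (10) and the triangle inequality,
$$\max_j\|F_j\|_{\rm op}\le\Phi^*(F)\le\sum_j\|F_j\|_*.\tag{11}$$

*Step 2: linearization.* Let $\Pi(W)$ be the Euclidean projection of $W$ onto $K$. Among all $F$ with $(\Pi(W),F)\in\mathcal U$ and $\Phi^*(F)\le1$, let $F(W)$ have the least Euclidean norm. This choice is measurable. Since $\mathcal U$ is linear,
$$(\widetilde\Pi(z),\widetilde F(z))\in\mathcal U\quad\text{for every }z.\tag{12}$$
Also $z-\widetilde\Pi(z)=\sum_iz_ih_i$, where $h_i=\mathbb E[W_i(W-\Pi(W))]$. Bessel's inequality gives $\sum_i\|h_i\|^2\le\rho^2$. By Lemma 1, with probability at least $1-\delta/2$,
$$\|\pi Z-\widetilde\Pi(\pi Z)\|\le L\rho.\tag{13}$$

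*Step 3: the linearized certificate is small.* Fix $j$ and $t\le\min(m_j,m_j')$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $F_j(W)$. Split $F_j=G'+G''$, keeping the singular vectors and using the singular values $(s_i-s_t)_+$ and $\min(s_i,s_t)$. Then
$$\|F_j\|_{(t)}=\|G'\|_*+t\|G''\|_{\rm op},$$
and both parts have operator norm at most one by (11).

Apply Lemma 2 to both parts for every pair $(j,t)$. This is at most $m$ applications. With probability at least $1-\delta/2$, for all $j$ and $t$,
$$\|\widetilde F_j(\pi Z)\|_{(t)}\le\|\widetilde{G'}(\pi Z)\|_*+t\|\widetilde{G''}(\pi Z)\|_{\rm op}\le\frac L2\Big(\mathbb E\|F_j\|_{(t)}+\frac{2t}m\Big).$$
Let $\Sigma_j(W)$ be the rectangular diagonal matrix of ordered singular values of $F_j(W)$. Put $D_j=\mathbb E\Sigma_j+(2/m)I$, where $I$ is the rectangular identity. The last bound equals $(L/2)\|D_j\|_{(t)}$. By Jensen's inequality and (11),
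$$\Phi^*(D)\le1+\frac2m\sum_j\min(m_j,m_j')\le2.$$
Now (10) gives $\Phi^*(\widetilde F(\pi Z))\le L$. By (12), $\langle\widetilde\Pi(\pi Z),u\rangle\le L\mathcal R(u)$ for all $u$. Together with (13), this proves the theorem. ∎

**Proof of Corollary 2.** By Cauchy–Schwarz,
$$\rho^2\le\mathbb E\big[\|W\|^2\mathbf 1\{W\notin K\}\big]\le(3N^2\cdot N^{-3})^{1/2}\le2.\tag{14}$$
For each $u$, we have $\langle W,u\rangle\le\mathcal R(u)$ with probability at least $7/8$, which forces $\|u\|\le\mathcal R(u)$. Given $Z$ with $\Lambda(Z)\le1$, choose one $\pi$ for which Theorem 2 holds with $\delta=1/2$. By invariance, $\langle Z,u\rangle=\langle\pi Z,\pi u\rangle\le3L\mathcal R(u)$. Maximize over $Z$. ∎

## Appendix C: Proof of Theorem 1

We use Gordon's inequality [6] in the form given in [25]. Let $x$ and $z$ range over compact sets, and let $\psi$ be continuous. Let $G,g,h$ have independent standard Gaussian entries. Then
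$$\mathbb P\Big(\min_x\max_z\{\langle z,Gx\rangle+\psi(x,z)\}<t\Big)\le2\,\mathbb P\Big(\min_x\max_z\{\|x\|\langle g,z\rangle+\|z\|\langle h,x\rangle+\psi(x,z)\}\le t\Big).\tag{15}$$

The next lemma finds the scale at which $n$ samples act on $\mathcal R$, whatever the tuning. Its second part is a version of the quotient property [29].

**Lemma 3.** *For a lifted regularizer $\mathcal R$ there are numbers $\gamma_1\ge\gamma_2\ge\dots\ge0$ with the following properties. Below, $u$ ranges over the points where $\mathcal R$ is finite.*

*(i) If $\Lambda(Z)\le1$, then with probability at least $1-\delta$ over $\pi$,*
$$\langle\pi Z,u\rangle\le L\big(2\gamma_n\mathcal R(u)+10\sqrt n\,\|u\|\big)\quad\text{for all }u.$$

*(ii) With probability at least $1-2e^{-12n}$ over $X$, every $\widehat\theta$ satisfying (C2) obeys*
$$\gamma_n\mathcal R(\widehat\theta)\le\gamma_n\mathcal R(u)+\|X(\widehat\theta-u)\|\quad\text{for all }u.$$

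*Proof.* Let $\rho(\gamma)^2=\mathbb E\,{\rm dist}^2(W,\gamma K)$. This is nonincreasing in $\gamma$. It tends to zero as $\gamma\to\infty$, because $K$ contains a neighborhood of the origin. Define
$$2\gamma_n=\inf\{\gamma>0:\rho(\gamma)\le10\sqrt n\}.$$
For $\gamma>2\gamma_n$, Theorem 2 applied to $\gamma\mathcal R$ gives (i) with $\gamma$ in place of $2\gamma_n$. These events decrease as $\gamma\downarrow2\gamma_n$, and (i) follows.

Part (ii) is trivial if $\gamma_n=0$. Otherwise put $\gamma=\gamma_n$, so that $\rho(\gamma)>10\sqrt n$. The distance to $\gamma K$ is 1-Lipschitz and so has variance at most one. Hence $\mathbb E\,{\rm dist}(W,\gamma K)\ge9\sqrt n$. Moreover,
$${\rm dist}(z,\gamma K)=\max_{\|u\|\le1}\{\langle z,u\rangle-\gamma\mathcal R(u)\}.$$
With $h\sim N(0,I_n)$, inequality (15) gives
$$\mathbb P\Big(\min_{\|x\|=1}{\rm dist}(X^\top x,\gamma K)<\sqrt n\Big)\le2\,\mathbb P\big({\rm dist}(W,\gamma K)-\|h\|\le\sqrt n\big)\le2e^{-12n}.$$
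The last step is concentration for a $\sqrt2$-Lipschitz function with mean at least $8\sqrt n$.

Outside this event, the convex set $\mathcal X=\{x:X^\top x\in\gamma K\}$ contains zero and misses the unit sphere. So it lies in the unit ball. Let $q(z)=\inf\{\gamma\mathcal R(u):Xu=z\}$. This is a norm on a subspace, and its convex conjugate is the indicator of $\mathcal X$. Therefore $q(z)=\sup_{x\in\mathcal X}\langle x,z\rangle\le\|z\|$. By (C2),
$$\gamma\mathcal R(\widehat\theta)=q(X\widehat\theta)\le q(Xu)+q(X(\widehat\theta-u))\le\gamma\mathcal R(u)+\|X(\widehat\theta-u)\|.\qquad∎$$

**Proof of part (a).** Let $Z$ attain the maximum in (5). It does not depend on $\pi$, and
$$\|u-\theta^*\|\le\varepsilon\quad\Longrightarrow\quad\sqrt{d_\varepsilon(\theta)}\le\langle\pi Z,u\rangle.\tag{16}$$
With $\delta=1/4$, both conclusions of Lemma 3 hold with probability greater than $1/2$. So at some outcome they hold together with the hypothesis of the theorem. There, (ii) with $u=0$ and (C3) give $\gamma_n\mathcal R(\widehat\theta)\le B\sqrt n$. Since $\|\widehat\theta\|\le3/2$, (i) and (16) give
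$$\sqrt{d_\varepsilon(\theta)}\le L(2B+15)\sqrt n.\qquad∎$$

**Proof of part (b).** We first record a basic inequality, valid for any regularizer. Suppose that $\widehat\theta$ minimizes $\frac1n\|y-Xu\|^2+\lambda\mathcal R(u)$, and that $\lambda\ge\frac4n\mathcal R^*(X^\top w)$. Comparing the objective at $\widehat\theta$ and at any $M$ gives
$$\tfrac1n\|X(\widehat\theta-\theta^*)\|^2+\tfrac\lambda2\mathcal R(\widehat\theta)\le\tfrac1n\|X(M-\theta^*)\|^2+\tfrac{3\lambda}2\mathcal R(M).\tag{17}$$

Fix $\pi$ and put $t=\sqrt{\log N/n}$. By invariance, there is $M$ with $\|M-\theta^*\|\le\varepsilon$ and $\mathcal R_\star(M)^2=d_\varepsilon(\theta)$. The assumption on $n$ gives $t\mathcal R_\star(M)\le\varepsilon^2/(\sigma+\varepsilon)$. It also makes $n$ exceed a large constant, since $\mathcal R_\star(M)\ge\|M\|\ge1/2$ by (3).

For suitable constants, each of the following three events has probability at least $0.997$.

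1. $\|X(M-\theta^*)\|\le C\varepsilon\sqrt n$. This follows from Markov's inequality.

2. $\|u\|\le2\|Xu\|/\sqrt n+Ct\mathcal R_\star(u)$ for all $u$. To see this, apply (15) on the two unit spheres, with $\psi=a\mathcal R_\star(u)$ and $a=C\sqrt{\log N}$. The auxiliary value is at least $\|g\|$, with $g\sim N(0,I_n)$, whenever $\Lambda(h)\le a$. Now use (3) and the threshold $\sqrt n/2$.

3. $\Lambda(X^\top w)\le C\sigma nt$. Given $X\theta^*$ and $y$, the part of $X^\top w$ orthogonal to $\theta^*$ has the law of $\|w\|(W-\langle W,\theta^*\rangle\theta^*)$. The coefficient along $\theta^*$ is $\sum_iw_i\langle X_i,\theta^*\rangle$, which has mean zero and variance at most $\sqrt3\,n\sigma^2$. Since $\Lambda(\theta^*)\le1$, (3) gives $\mathbb E\Lambda(X^\top w)\le C\sigma nt$, and Markov's inequality applies.

On these events, (17) applies once $C_1$ is large enough, and its right side is at most $C\varepsilon^2$. Hence $\|X(\widehat\theta_\star-\theta^*)\|\le C\varepsilon\sqrt n$ and $t\mathcal R_\star(\widehat\theta_\star)\le C\varepsilon$. Event 2 with $u=\widehat\theta_\star-M$ now gives $\|\widehat\theta_\star-M\|\le C\varepsilon$. ∎

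## Appendix D: Proof of Theorem 3

Constants here may also depend on $\alpha$. We show that, for all $\varepsilon\le1/2$,
$$d_\varepsilon(\theta)\le C\log^{2k+5}(mN)\cdot\begin{cases}n_0\,\varepsilon^{2-1/\alpha}&\text{under (D1)},\\ \nu^{-2}n_0\,\varepsilon^{4-1/\alpha}&\text{under (D2)}.\end{cases}\tag{18}$$
We have $\sigma=0$ under (D1), and $\sigma+\varepsilon\le2\nu$ under (D2). In both cases, (18) lets us apply Theorem 1(b) with $\varepsilon=(Cn_0\log^{2k+6}(mN)/n)^\alpha$. If this exceeds $1/2$, take $\lambda=\infty$, so that $\widehat\theta_\star=0$.

To prove (18), we telescope over sample sizes, as in the inverse theorems of approximation theory. Run the competitor on independent samples of sizes $n_1<\dots<n_J$, all with the same $\pi$. Call the designs $X^{(j)}$ and the estimates $u_j$. Put $u_0=0$ and $e_j=\|u_j-\theta^*\|$. Let $Z$ attain the maximum in (5).

**Case (D1).** Take $n_j=2^j$. Let $J\ge1$ be the first index with $(n_0/2^J)^\alpha\le\varepsilon/10$ or $2^J\ge N$. In the second case $e_J=0$ almost surely. So in both cases $\mathbb P(e_J>\varepsilon)\le1/10$ and $J\le C\log N$. Define
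$$S=\sum_{j=1}^J\Big(\|X^{(j)}(\theta^*-u_{j-1})\|+2^{j/2}(e_j+e_{j-1})\Big).$$
The design $X^{(j)}$ is independent of $\theta^*-u_{j-1}$, and $\alpha\le1/2$. Therefore
$$\mathbb ES\le CJn_0^\alpha2^{J(1/2-\alpha)}\le CJ\sqrt{n_0}\,\varepsilon^{1-1/(2\alpha)}.$$

With positive probability, we have $e_J\le\varepsilon$ and $S\le10\,\mathbb ES$, and both parts of Lemma 3 hold at every $n_j$ with $\delta=1/(10J)$. Fix such an outcome. Since $X^{(j)}u_j=X^{(j)}\theta^*$, part (ii) gives
$$\gamma_{n_j}\mathcal R(u_j)\le\gamma_{n_j}\mathcal R(u_{j-1})+\|X^{(j)}(\theta^*-u_{j-1})\|.$$
The $\gamma_n$ are nonincreasing, so by induction $\gamma_{n_j}\mathcal R(u_j)$ and $\gamma_{n_j}\mathcal R(u_{j-1})$ are both at most $S$. Apply part (i) to each $u_j-u_{j-1}$ and sum. By (16),
$$\sqrt{d_\varepsilon(\theta)}\le\langle\pi Z,u_J\rangle\le L(4J+10)S.$$
This proves (18) under (D1).

**Case (D2).** Define $b\ge36$ by $b^{1/2-2\alpha}=6$, and take $n_j=\lceil n_0b^j\rceil$ for $j\ge1$. Then $\mathbb Ee_j^2\le b^{-2\alpha j}$ for all $j\ge0$. Let $J$ be the first index with $b^{-\alpha J}\le\varepsilon/4$, so that $6^J\le C\varepsilon^{2-1/(2\alpha)}$. It suffices to prove
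$$\sqrt{d_\varepsilon(\theta)}\le CL\,6^J\sqrt{n_0}/\nu.$$
This is immediate if $J>N$, because $\mathcal R_\star(\theta)\le\|\theta\|_1\le\sqrt N$. So assume $J\le N$.

In each sample, $X^\top w/\|w\|$ is standard Gaussian. The tuning condition for (17) holds if this array lies in $\gamma K$ and $\|w\|\le2\nu\sqrt{n_j}$. It therefore holds for all $j$, except with probability at most $JN^{-3}+\sum_je^{-n_j/2}\le0.26$.

On that event, (17) with $M=u_{j-1}$ gives
$$\gamma\mathcal R(u_j)\le3\gamma\mathcal R(u_{j-1})+V_j,\qquad V_j=\frac{\|X^{(j)}(u_{j-1}-\theta^*)\|^2}{4\nu\sqrt{n_j}}.$$
By independence, $\mathbb EV_j\le C6^j\sqrt{n_0}/\nu$. Hence $\gamma\mathcal R(u_J)\le T:=\sum_j3^{J-j}V_j$, where $\mathbb ET\le C6^J\sqrt{n_0}/\nu$.

Apply Theorem 2 to $\gamma\mathcal R$ with $\delta=1/10$. Here $\rho\le\sqrt2$, as in (14). With positive probability, its conclusion holds together with the tuning conditions, $T\le10\,\mathbb ET$ and $e_J\le\varepsilon$. Then (16) gives $\sqrt{d_\varepsilon(\theta)}\le L(T+3)$, as required. ∎

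## Appendix E: Proofs of the Propositions

**Proof of Proposition 1.** (a) Equivalent role maps give transposed flattenings. Suppose that $\tau$ has more row modes than column modes, and obtain $\tau'$ by making one row mode diagonal. Each block of $Z^\tau$ is a stack of $p$ blocks of $Z^{\tau'}$. So $\|Z^\tau\|_{\rm op}\le\sqrt p\,\|Z^{\tau'}\|_{\rm op}$, while $\omega_\tau=\sqrt p\,\omega_{\tau'}$. Repeating this step shows that the balanced maps determine $\Lambda$, and hence $\mathcal R_\star$.

The number of balanced maps is the constant term of $(x+x^{-1}+2)^k$, which is $\binom{2k}k$. Exactly $2^k$ of them are fixed by exchanging $\mathsf r$ and $\mathsf c$. This gives the stated count.

(b) Let $\tau$ have $j$ row modes and $j$ column modes. Applying (3) in order $j$ gives a unit array $x$ of order $j$ with $\Lambda(x)^2\le Cp^{-j}\log p$. For $j=0$, take $x=1$. Let $\theta$ be the tensor product of the following factors:

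- a copy of $x$ on the row modes, and another on the column modes;
- the vector $e_1$ on each diagonal mode;
- the vector $p^{-1/2}\mathbf 1$ on each sum mode.

Then $\theta^\tau$ has rank one, and $d_{1/2}(\theta)\le\mathcal R_\star(\theta)^2\le p^j$.

Consider any role map $\tau'$. Let $h$ be the larger of its numbers of row and column modes. Let $h_1$ and $h_2$ be the same quantity computed within each copy of $x$. Let $q$ count the modes changed from $\mathsf d$ to $\mathsf s$ or from $\mathsf s$ to $\mathsf d$. Operator norms multiply over the factors, so
$$\|\theta^{\tau'}\|_{\rm op}^2/\omega_{\tau'}^2\le Cp^{h_1+h_2-2j-h-q}\log^2p.$$
We have $h\ge\max(h_1,h_2)$ and $h_1,h_2\le j$. So the exponent is at most $-j-1$ unless $h_1=h_2=h=j$ and $q=0$. In that case the two copies of $x$ fill the row and column roles, and the other modes keep their roles. Thus $\tau'$ is equivalent to $\tau$.

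After the class of $\tau$ is removed, the dual norm of $\theta$ is therefore at most $Cp^{-(j+1)/2}\log p$. Every $M$ with $\|M-\theta\|\le1/2$ has $\langle\theta,M\rangle\ge1/2$. So the squared value of the reduced regularizer at $M$ is at least $cp^{j+1}/\log^2p$. ∎

**Proof of Proposition 2.** Choose $g\in\mathbb R^p$ with distinct entries that sum to zero, and put $\Theta^0_{ab}=1+g_a+g_b$. The ball consists of the matrices $\Theta=\Theta^0+\Delta$, where $\Delta$ has zero row and column sums and $\|\Delta\|\le\eta$. The radius $\eta$ is chosen below.

(a) We use a standard linear relaxation of a pair of assignments. Let $\mathcal Z$ be the linear space of arrays $z=(z_{iajb})$ for which there are matrices $P,Q$ and a scalar $\mu$ such that
$$\sum_bz_{iajb}=P_{ia},\qquad\sum_az_{iajb}=Q_{jb},$$
and all row and column sums of $P$ and $Q$ equal $\mu$. Define
$$(T_\Theta z)_{ij}=\sum_{a,b}z_{iajb}\Theta_{ab},\qquad\mathcal R(u)=\inf\{\|z\|_1:z\in\mathcal Z,\ T_\Theta z=u\}.$$
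This is a lifted regularizer of size $2p^4$. The array $z^\pi_{iajb}=\mathbf 1\{\pi_1(i)=a,\ \pi_2(j)=b\}$ satisfies $T_\Theta z^\pi=\pi\Theta$. It lies in the polytope $\mathcal P=\{z\in\mathcal Z:\|z\|_1\le p^2\}$.

We claim that $z^\pi$ is the only $z\in\mathcal P$ with $T_{\Theta^0}z=\pi\Theta^0$. Indeed,
$$(T_{\Theta^0}z)_{ij}=\mu+(Pg)_i+(Qg)_j,$$
and the entries of $Pg$ and of $Qg$ sum to zero. So the equation forces $\mu=1$, $Pg=g\circ\pi_1$ and $Qg=g\circ\pi_2$. The entries of $z$ then sum to $p^2$, so $z\ge0$ and $P,Q$ are doubly stochastic. The permutations of $g$ are distinct points on a sphere. By Birkhoff's theorem, $P$ and $Q$ must be the permutation matrices of $\pi_1$ and $\pi_2$. The marginal constraints now give $z=z^\pi$.

The tangent cone of a polytope is closed. So the claim yields $c_p>0$ such that
$$\|T_{\Theta^0}(z-z^\pi)\|\ge c_p\|z-z^\pi\|\quad\text{for all }z\in\mathcal P\text{ and all }\pi.$$
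The image of $\mathcal Z$ under $T_{\Theta^0}$ has dimension at most $2p-1$. Take $n=2p-1$. With probability at least $0.99$, we have $\|Xu\|\ge c_p'\|u\|$ on this image and $\|X\|_{\rm op}\le C_p$. Also $\|T_\Delta z\|\le\eta\|z\|$ by Cauchy–Schwarz. Thus, for $z\in\mathcal P$,
$$\|XT_\Theta(z-z^\pi)\|\ge(c_pc_p'-C_p\eta)\,\|z-z^\pi\|.$$
Choose $0<\eta<c_pc_p'/C_p$. Then $z^\pi$ is the only point of $\mathcal P$ that fits the data, so $\pi\Theta$ is the unique interpolant minimizing $\mathcal R$.

(b) Draw $\Delta$ uniformly from its ball. If $n<(p-1)^2$, then the conditional law of $\pi\Theta$ given $(\pi,X,y)$ almost surely has no atoms. An estimator therefore equals $\pi\Theta$ with probability zero. Fubini's theorem gives the statement for almost every $\Theta$. ∎
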